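\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\reach}{\rightsquigarrow}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Approximate controllability of a confined drug concentration by the Kelvin force of finitely many dipoles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
The Kelvin force has nonnegative divergence, so external magnets cannot compress a cloud of nanoparticles in the interior of its container. We prove that finitely many fixed dipoles can nevertheless give the cloud any shape, up to an arbitrarily small error. The model is the drift-diffusion equation of magnetic drug targeting in a smooth bounded domain of $\R^d$, $d=2,3$, with a no-flux wall. The controls are the dipole intensities, on which no bound is imposed. For the disc with eight dipoles of Antil, Nochetto and Venegas, every density can be approximated in arbitrarily short time, by a control independent of the initial density. The same holds for a suitable array of $8$ dipoles ($18$ if $d=3$) outside any strictly star-shaped container, and for a suitable finite array outside any container with connected complement. In an arbitrary container, almost every array of at least $8$ (respectively $18$) dipoles can focus the drug at any interior point. Conversely, all densities can be approximated only if some nontrivial time average of the force points nowhere inward on the wall. This fails for a ring of dipoles that is too close to the disc.

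\medskip
\noindent\textbf{AMS subject classification}\quad 93B05, 93C20, 35Q84, 60J60, 78A30

\section{Introduction}

A drug bound to magnetic nanoparticles can be moved by magnets that remain outside the body. If the magnetization of the particles is proportional to the applied field $H$, they experience the Kelvin force, which in suitable units is $F=\nabla|H|^2$. The purpose of magnetic drug targeting is to use this force to bring the drug to a prescribed region.

The basic obstacle is Earnshaw's theorem. Away from the sources the components of $H$ are harmonic, whence
\begin{equation}\label{eq:earnshaw}
\di F=2|\nabla H|^2\ge 0 .
\end{equation}
The flow of $F$ therefore never decreases volume, however the field varies in time. Changing the sign of the field does not reverse the force. Moreover, a real device has only a few adjustable intensities, whereas a concentration has infinitely many degrees of freedom.

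Several strategies have been proposed. Shapiro \cite{S09} produced in simulations a central hot spot of the time-averaged concentration. Komaee and Shapiro \cite{KS11} steered the mean and covariance of a spot of ferrofluid towards a deep target. Antil, Nochetto and Venegas \cite{ANV1} optimized the intensities of eight dipoles around a disc so that the force is nearly uniform on a moving subdomain. In \cite{ANV2} they also considered no-flux walls, and asked whether a concentration can be steered to a desired location while minimizing the spreading caused by \eqref{eq:earnshaw}. Focusing has been achieved experimentally through effects that lie outside this model, such as the orientation of ferromagnetic rods \cite{N15} or inertia \cite{PHH18}.

The question behind these works is which concentrations a given finite set of magnets can produce. We are not aware of an earlier controllability theorem for it. We study it for fixed dipoles with unconstrained intensities and a smooth container with a no-flux wall, and obtain the following answers.
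\begin{itemize}
\item The eight dipoles of \cite{ANV1} steer every initial density arbitrarily close to every target density in any positive time (Theorem~\ref{thm:ring}).
\item Every container with connected complement admits a finite array with this property. If the container is strictly star-shaped, $8$ dipoles suffice in the plane and $18$ in space (Theorem~\ref{thm:containers}).
\item In any container, almost every array of at least that size can focus the drug at every interior point. A generic array reaches all densities if some averaged force points strictly outward on the wall and has few zeros compared with the number of dipoles (Lemma~\ref{lem:generic} and Theorem~\ref{thm:main}).
\item A weakly outward averaged force is necessary for reaching all densities (Theorem~\ref{thm:nec}). In particular, moving the dipoles of \cite{ANV1} very close to the wall destroys controllability.
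\end{itemize}

The control first presses the drug into a tiny cloud at the wall, which is the only place where the force can compress it. It then carries the cloud inside, forms a microscopic precursor of the target, and lets the expansion \eqref{eq:earnshaw} magnify it. The main difficulty is the shaping, because on a tiny cloud all forces look affine. We overcome it with two successive anisotropic expansions. They enlarge a cloud of size $r$ only to size $\sqrt r$, but they bend it by an amount of order one. Since $r$ is arbitrarily small, any finite number of such operations is affordable.

Densities and ensembles of points are known to be controllable for other classes of velocity fields \cite{AS20,CLT20,RZ24}, and in particular for affine fields together with one nonlinearity \cite{DC23,CD25}. These classes contain reversible or contracting flows, which finitely many dipoles do not provide. Hu \cite{H26} steers densities to a positive target with two fields, which are designed for that target. We borrow several ideas. The generation of shears by commutators comes from Anders\'en--Lempert theory \cite{A90,AL92}. Gathering by means of walls is familiar for particles under a uniform force \cite{F26}. The maximal atom argument in Lemma~\ref{lem:gather} is a standard device for proximal actions (cf.\ \cite{M00}). A final period of diffusion to improve the norm of convergence is also described in \cite{H26}.

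In Section~\ref{s:model} we state the two problems, with a reflecting and with an absorbing wall, and reduce strong short controls to deterministic flows. Section~\ref{s:shape} contains the shaping argument. In Section~\ref{s:control} we prove the sufficient and the necessary condition, and treat the absorbing wall for concentrated initial data. We close in Section~\ref{s:examples} with concrete arrays and an application to a moving target subdomain.

\section{Model and control}\label{s:model}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected open set with $C^\infty$ boundary and outer normal $n$. We call $\Omega$ the container and $\partial\Omega$ the wall. An \emph{array} is a list of $n_p$ positions and directions $(z_i,\hat d_i)\in(\R^d\setminus\Ob)\times\mathbb S^{d-1}$. Let $G(x)=-\log|x|$ if $d=2$ and $G(x)=1/|x|$ if $d=3$. As in \cite{ANV1}, the intensities $\alpha\in\R^{n_p}$ generate the field $H_\alpha=\sum_i\alpha_iH_i$, where
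\[
H_i(x)=\nabla(\hat d_i\cdot\nabla G)(x-z_i)
=\Big(d\,\frac{(x-z_i)(x-z_i)^\top}{|x-z_i|^2}-I\Big)\frac{\hat d_i}{|x-z_i|^d}.
\]
We fix a diffusion coefficient $\eps>0$, a fluid velocity $u\in C^\infty(\Ob)^d$ and an exponent $q\in[1,\infty)$. A \emph{control} on $(0,T)$ is a function $\alpha\in C_c^\infty(0,T)^{n_p}$. The concentration satisfies
\begin{equation}\label{eq:pde}
\partial_tc+\di(-\eps\nabla c+c\,b)=0\ \text{ in }\Omega\times(0,T),\qquad
b=u+\nabla|H_{\alpha(t)}|^2,\qquad c(0)=c_0,
\end{equation}
with one of two conditions on $\partial\Omega$:
\[
\text{Problem 1: }\ (-\eps\nabla c+c\,b)\cdot n=0,\qquad\qquad\text{Problem 2: }\ c=0 .
\]
A \emph{density} is a nonnegative function on $\Omega$ with integral one. We call a density $c_1\in L^q(\Omega)$ \emph{attainable} if, for all $T>0$ and $\delta>0$, there is a control such that the solution of Problem~1 satisfies
\[
\|c(T)-c_1\|_{L^q(\Omega)}<\delta\qquad\text{for every initial density }c_0 .
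\]

\subsection{Averaged forces}

For a positive semidefinite matrix $Q$ we set $F_Q=\nabla\sum_{i,j}Q_{ij}H_i\cdot H_j$. These \emph{averaged forces} are the finite sums of Kelvin forces $\nabla|H_\alpha|^2$. They form a convex cone $\calK$.

Let $\mathbb J$ be the space of gradients of harmonic polynomials of degree at most three. Its dimension $J$ is $6$ if $d=2$ and $15$ if $d=3$. The second order Taylor polynomial of $H_\alpha$ at $y$ defines an element $j_yH_\alpha\in\mathbb J$. The array is \emph{nondegenerate at $y$} if $\alpha\mapsto j_yH_\alpha$ maps onto $\mathbb J$. With $\mathrm{Sym}_0$ denoting the traceless symmetric matrices, the array is \emph{$K$-regular}, for an integer $K\ge1$, if:
\begin{enumerate}[(R1)]
\item for all distinct $y_1,\dots,y_K\in\Ob$, the map $\alpha\mapsto(j_{y_l}H_\alpha)_{l=1}^K$ is onto $\mathbb J^K$;
\item there is $p\in\partial\Omega$ such that, for all $y\in\Ob\setminus\{p\}$, the map $\alpha\mapsto(H_\alpha(p),H_\alpha(y),\nabla H_\alpha(y))$ is onto $\R^d\times\R^d\times\mathrm{Sym}_0$.
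\end{enumerate}

\begin{lemma}[generic arrays]\label{lem:generic}
Let $n_p\ge8K$ if $d=2$, and $n_p\ge18K$ if $d=3$. Then almost every array of $n_p$ dipoles is $K$-regular.
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_K\in\R^d$ be distinct, and let $\ell\ne0$ be a linear functional on $\mathbb J^K$. The pairing $(P,\phi)\mapsto P(\partial)\phi(0)$ is an inner product on polynomials. Hence $\ell$ acts on the jets of a harmonic gradient $\nabla\phi$ as $\sum_lP_l(\partial)\phi(y_l)$, where the $P_l$ are harmonic polynomials without constant term, not all zero. Its value on the dipole $(z,\hat d)$ is
\begin{equation}\label{eq:ell}
-\hat d\cdot\nabla g(z),\qquad g(z)=\sum_l(P_l(\partial)G)(y_l-z).
\end{equation}
If $P$ is harmonic and homogeneous of degree $k\ge1$, Hobson's identity $P(\partial)f(|x|^2)=2^kf^{(k)}(|x|^2)P(x)$ shows that $P(\partial)G$ is a nonzero multiple of $P(x)|x|^{2-d-2k}$. Thus $g$ is unbounded near some $y_l$. The analytic function \eqref{eq:ell} is therefore not identically zero on the connected manifold $(\R^d\setminus\{y_1,\dots,y_K\})\times\mathbb S^{d-1}$, which has dimension $D=2d-1$. Its zero set has dimension at most $D-1$.

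Consider the set of triples $((y_l)_l,\ell,\text{array})$ such that $|\ell|=1$, $z_i\neq y_l$, and $\ell$ annihilates all $n_p$ dipoles. It is semialgebraic, and its dimension is at most that of the base plus that of the fibers \cite{BCR}, namely
\[
Kd+(KJ-1)+n_p(D-1)<n_pD .
\]
Its projection to the arrays is thus a null set, and it contains all arrays violating (R1). For (R2) we fix any $p\in\partial\Omega$. The same count, with one free point and a target space of dimension $6$ or $11$, requires only $n_p\ge8$ or $n_p\ge14$.
\end{proof}

At a nondegenerate point, \eqref{eq:earnshaw} is essentially the only first order constraint on an averaged force.

\begin{lemma}[forces at a point]\label{lem:jet}
Let the array be nondegenerate at $y\in\Ob$. For every $v\in\R^d$ and every symmetric matrix $S$ with $\tr S>0$, there is $F\in\calK$ with $F(y)=v$ and $\nabla F(y)=S$.
\end{lemma}
\begin{proof}
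We take $y=0$ and consider the convex set $\mathcal C=\{\nabla F(0):F\in\calK,\ F(0)=v\}$ of symmetric matrices. Let $S_0\in\mathrm{Sym}_0$ and $h=v\cdot x+\frac12x\cdot S_0x$. There is a harmonic polynomial $\phi$, with terms of degrees two and three only, such that $\partial_1\phi=h$. Indeed, the Laplacian of $\int_0^{x_1}h$ does not depend on $x_1$, and can be removed by a polynomial in the other variables. For $M>0$ we choose $\alpha$ with $H_\alpha=Me_1+\nabla\phi/(2M)+O(|x|^3)$. Then
\[
|H_\alpha|^2=M^2+h+\frac{|\nabla\phi|^2}{4M^2}+O(|x|^3).
\]
The gradient at $0$ is $v$ and the Hessian is $S_0+O(M^{-2})$, so $\mathrm{Sym}_0\subset\overline{\mathcal C}$.

A field with $H(0)=0$ and $\nabla H(0)\neq0$ has a force that vanishes at $0$ and has positive divergence there. Adding its nonnegative multiples shows that $\overline{\mathcal C}$ contains the half-space $\{\tr S\ge0\}$. The assertion follows because a convex set in finite dimensions has the same interior as its closure.
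\end{proof}

\begin{lemma}[steering a few points]\label{lem:points}
Let the array be $K$-regular, and let $y_1,\dots,y_k:[0,1]\to\Ob$, $k\le K$, be smooth paths that never collide. There is a continuous $\alpha(t)$ such that $\nabla|H_{\alpha(t)}|^2=\dot y_l(t)$ at $y_l(t)$ for all $l$. If $k=1$ and the path avoids $p$, we may also require $H_{\alpha(t)}(p)=0$.
\end{lemma}
\begin{proof}
Let $L(v)\in\mathrm{Sym}_0$ have first column $v$ and depend linearly on $v$. Since $\nabla|H|^2=2(\nabla H)H$, it suffices to impose $H=e_1$ and $\nabla H=\frac12L(\dot y_l)$ at $y_l$. By (R1), or by (R2) in the last case, the resulting linear system for $\alpha$ is surjective. Its solution of least norm is continuous in $t$.
\end{proof}

\subsection{Fast controls}

We recall the solution of the Skorokhod problem \cite{LS84,Sa87}. For every continuous $\omega:[0,T]\to\R^d$ with $\omega(0)\in\Ob$, there is a unique pair of continuous functions $(X,\ell)$ with
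\[
X=\omega-\int_0^\cdot n(X)\,d\ell\in\Ob,
\]
where $\ell(0)=0$ and $\ell$ is nondecreasing and grows only when $X\in\partial\Omega$. The map $\Gamma:\omega\mapsto X$ is continuous in the uniform norm. If $\omega$ is Lipschitz, so are $X$ and $\ell$.

Let $b(t,x)$ be bounded, measurable, and uniformly Lipschitz in $x$, and let $w$ be continuous with $w(0)=0$. Then
\begin{equation}\label{eq:sk}
X=\Gamma\Big(x+\int_0^\cdot b(s,X_s)\,ds+w\Big)
\end{equation}
has a solution by Schauder's theorem. It is unique by Gronwall's lemma, because the exterior ball condition gives $d|X-X'|^2\le C|X-X'|^2(dt+d\ell+d\ell')$ for two solutions.

We use the standard probabilistic representation of \eqref{eq:pde}. If $b$ is as in \eqref{eq:pde}, $w=\sqrt{2\eps}\,W$ for a Brownian motion $W$, and $X_0$ has law $c_0$, then the law of $X_t$ solves Problem~1. Discarding the paths that have met the wall gives the solution of Problem~2. For $\alpha=0$, the two problems define semigroups $S_t$ and $S^D_t$. They are strongly continuous on $L^q(\Omega)$, and their kernels are continuous on $(0,\infty)\times\Ob\times\Ob$ (see \cite{I92}).

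\begin{lemma}[stability]\label{lem:stab}
Let $b_k$ and $b$ be uniformly bounded and uniformly Lipschitz in $x$, with $\int_0^tb_k(s,x)\,ds\to\int_0^tb(s,x)\,ds$ for all $t,x$. If $x_k\to x$ and $w_k\to w$ uniformly, then the corresponding solutions of \eqref{eq:sk} converge uniformly.
\end{lemma}
\begin{proof}
The arguments of $\Gamma$ are bounded and equicontinuous. Along a subsequence they converge, and so the solutions $X^k$ converge to some $X$. Approximating $X$ uniformly by step functions gives $\int_0^tb_k(s,X^k_s)\,ds\to\int_0^tb(s,X_s)\,ds$. Hence $X$ is the unique solution of \eqref{eq:sk}, and the whole sequence converges.
\end{proof}

A \emph{transport map} is a map $\Phi:x\mapsto X_T$ given by \eqref{eq:sk} with $w=0$ and $b=F_{Q(t)}$. Here $T$ is arbitrary and $Q(t)$ is bounded, piecewise continuous and positive semidefinite. Transport maps are continuous on $\Ob$ and closed under composition.

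When $w=0$, we have $\dot X\cdot n=0$ at almost every time spent on the wall, so that
\begin{equation}\label{eq:energy}
|\dot X|^2=b\cdot\dot X\quad\text{a.e.}
\end{equation}
In particular, for a static force $F=\nabla V$, the function $V$ increases strictly along nonconstant trajectories. By LaSalle's principle, all their limit points are \emph{rest points}: zeros of $F$, or points of the wall where $F$ is a positive multiple of $n$.

Let $\calP$ be the compact metrizable space of probability measures on $\Ob$ with weak convergence. We write $\mu\reach\nu$ if there are times $T_k\to0$ and controls on $(0,T_k)$ for which the solutions of Problem~1 starting from $\mu$ have final values converging to $\nu$. We add \emph{without contact} if, moreover, the probability that the path meets the wall tends to zero.

\begin{lemma}[fast controls]\label{lem:fast}
\leavevmode
\begin{enumerate}[(i)]
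\item The relation $\reach$ is transitive, and $\{\nu:\mu\reach\nu\}$ is closed. The same holds for the relation without contact.
\item For every transport map $\Phi$ we have $\mu\reach\Phi_\#\mu$. The controls can be chosen so that the upper limit of the contact probabilities is at most the $\mu$-measure of the points whose trajectory meets the wall.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed control, Lemma~\ref{lem:stab} shows that the law of the whole path depends continuously on the initial law. The paths meeting the wall form a closed set, so the contact probability is upper semicontinuous in the initial law. Transitivity follows by choosing the second control before the first. Closedness follows by a diagonal argument.

For (ii), let $\Phi$ be generated by $Q(t)$ on $[0,T]$. There are uniformly bounded controls $\beta_k$ with $\beta_k\beta_k^\top\to Q$ weakly-$*$ in $L^\infty(0,T)$. To obtain them, freeze $Q$ on short intervals, write it as the average of $n_p$ matrices $\gamma_j\gamma_j^\top$, run through the $\gamma_j$ for equal times, and smooth the result. We use the control $\sqrt k\,\beta_k(kt)$ on $(0,T/k)$. In the time variable $kt$, the process solves \eqref{eq:sk} with drift $u/k+\nabla|H_{\beta_k}|^2$ and with noise distributed as $\sqrt{2\eps/k}\,W$. By Lemma~\ref{lem:stab} its path law converges to that of the trajectories defining $\Phi$. This gives both claims.
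\end{proof}

We denote by $\lambda_\Omega$ the normalized Lebesgue measure on $\Omega$.

\begin{lemma}[from weak to strong approximation]\label{lem:strong}
Let $c_1\in L^q(\Omega)$ be a density. If $\lambda_\Omega\reach\delta_y\reach c_1$ for some $y\in\Ob$, then $c_1$ is attainable.
\end{lemma}
\begin{proof}
Choose $s<T/4$ with $\|S_sc_1-c_1\|_{L^q}<\delta$. Since the kernel is continuous, $N=\{\nu:\|S_s\nu-c_1\|_{L^q}<\delta\}$ is an open neighborhood of $c_1$ in $\calP$. Some control of duration less than $T/4$ takes $\delta_y$ into $N$, and therefore takes a neighborhood $N'$ of $\delta_y$ into $N$.

After free evolution for a time at least $T/4$, every state is bounded by $C\lambda_\Omega$, with $C$ independent of $c_0$. By positivity, the controls realizing $\lambda_\Omega\reach\delta_y$ leave a mass tending to zero outside each ball around $y$, uniformly for such states. One of them, of duration less than $T/4$, thus takes all these states into $N'$. We wait for the appropriate time, apply the two controls, and wait for time $s$.
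\end{proof}

\section{Shaping at small scales}\label{s:shape}

In this section we only assume that the array is nondegenerate at one point $x_*\in\Omega$, which we take as the origin. We write $B_L$ for the ball of radius $L$ around it.

Let $\calM$ be the set of continuous maps $\Psi:\R^d\to\R^d$ with the following property. For all small $r>0$ there are a transport map $\Phi_r$ and a number $\rho_r>0$ such that, as $r\to0$,
\begin{equation}\label{eq:micro}
\rho_r\to0,\qquad \rho_r^{-1}\Phi_r(r\xi)\to\Psi(\xi)\quad\text{locally uniformly in }\xi,
\end{equation}
and, for each $L$, the trajectories issued from $B_{Lr}$ avoid the wall when $r$ is small. The ratio $\rho_r/r$ may tend to infinity. This freedom removes the constraint \eqref{eq:earnshaw}.

The set $\calM$ is closed under composition, as one sees by using $\Phi'_{\rho_r}\circ\Phi_r$ and $\rho'_{\rho_r}$. It is also closed under locally uniform limits. Indeed, if $\Psi_j\to\Psi$, choose $r_j\downarrow0$ so that for $r\le r_j$ the $j$th family has $\rho_r\le1/j$, has error at most $1/j$ on $B_j$, and keeps $B_{jr}$ away from the wall. Then use that family for $r_{j+1}<r\le r_j$.

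\begin{lemma}[affine maps]\label{lem:affine}
Every map $\xi\mapsto A\xi+v$ with $\det A\ge0$ belongs to $\calM$.
\end{lemma}
\begin{proof}
Dilations are obtained with $\Phi_r=\mathrm{id}$ and $\rho_r$ proportional to $r$. The flow for time $r$ of a force with $F(0)=v$ gives the translation by $v$. The flow for time one of a force with $F(0)=0$ and $\nabla F(0)=S$ gives $e^S$. By Lemma~\ref{lem:jet} and dilations, we obtain all symmetric positive definite matrices. The closed subgroup of $GL_d(\R)$ that they generate lies in $\calM$. Its Lie algebra contains the symmetric matrices and their commutators, hence all matrices. This covers $\det A>0$, and singular matrices are limits of these.
\end{proof}

The next lemma is the central step.

\begin{lemma}[quadratic shears]\label{lem:quad}
For $i\ne j$ and $t\in\R$, the map $\xi\mapsto\xi+t\xi_i^2e_j$ belongs to $\calM$.
\end{lemma}
\begin{proof}
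We write $x=(x_1,x')\in\R\times\R^{d-1}$ and $P=e_1e_1^\top$. The proof has three steps.
\begin{enumerate}[1.-]
\item \textit{Two forces:} We use $F,\widetilde F\in\calK$ that vanish at $0$ and satisfy $\nabla F(0)=P$ and $\nabla\widetilde F(0)=I-P$. For some $a,\tilde a\in\R^{d-1}$ their flows read
\begin{align}
\dot x_1&=x_1+O(|x|^2),&\dot x'&=a\,x_1^2+O(|x||x'|+|x|^3),\label{eq:ph1}\\
\dot x_1&=O(|x|^2),&\dot x'&=x'+\tilde a\,x_1^2+O(|x||x'|+|x|^3).\label{eq:ph2}
\end{align}
We claim that they can be chosen with $\kappa:=a/2+\tilde a\ne0$. Fix $\widetilde F$ by Lemma~\ref{lem:jet}. For each $\sigma\in\R$, the array produces a field
\[
H^\sigma=\nabla\big(x_1x_2+\sigma(x_1^3/3-x_1x_2^2)\big)+O(|x|^3),
\]
and $|H^\sigma|^2=x_1^2+x_2^2-2\sigma(x_1^2x_2+x_2^3)+O(|x|^4)$. Lemma~\ref{lem:jet} gives $F^0\in\calK$ with $F^0(0)=0$ and $\nabla F^0(0)=P-\frac14(e_1e_1^\top+e_2e_2^\top)$, since this matrix has trace $1/2$. Then $F=F^0+\frac18\nabla|H^\sigma|^2$ has linear part $P$. The first component of $a$ is a constant minus $\sigma/4$, so a suitable $\sigma$ proves the claim.

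Set $\eta=\sqrt r$ and $\tau=\log(1/\eta)$. Let $\Phi_r$ be the flow of $F$ for time $\tau$, followed by the flow of $\widetilde F$ for time $\tau$. We start at $x=\eta^2\xi$ with $|\xi|\le L$. The constants below depend on $L$, and $\eta$ is small.

\item \textit{First expansion:} From $\frac d{dt}|x|\le|x|+C|x|^2$ we get $|x(t)|\le2L\eta^2e^t$ on $[0,\tau]$. Integrating \eqref{eq:ph1} then gives $x_1(t)=\eta^2e^t(\xi_1+O(\eta))$ and $x'(t)=O(\eta^2)$. Consequently
\[
\int_0^\tau x_1^2\,dt=\tfrac12\eta^2\xi_1^2+O(\eta^3),\qquad
\int_0^\tau(|x||x'|+|x|^3)\,dt=O(\eta^3),
\]
and we arrive at
\[
x_1(\tau)=\eta\xi_1+O(\eta^2),\qquad x'(\tau)=\eta^2\big(\xi'+\tfrac12a\xi_1^2\big)+O(\eta^3).
\]

\item \textit{Second expansion:} We reset the clock. As long as $t\le\tau$, $|x_1|\le(L+1)\eta$ and $|x'|\le M\eta^2e^t$, the equations \eqref{eq:ph2} imply
\[
|x_1-\eta\xi_1|\le C(1+M^2)\eta^2\tau,\qquad e^{-t}|x'|\le C\eta^2+CM^2\eta^3,
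\]
with $C$ independent of $M$. For $M=2C$ and small $\eta$, these estimates improve the assumed bounds, which therefore hold on $[0,\tau]$. Variation of constants now yields
\[
e^{-\tau}x'(\tau)=x'(0)+\tilde a\int_0^\tau e^{-t}x_1^2\,dt+O(\eta^3\tau)
=\eta^2(\xi'+\kappa\xi_1^2)+O(\eta^3\tau).
\]
\end{enumerate}
Since $e^{-\tau}=\eta$, we have proved
\[
\eta^{-1}\Phi_r(\eta^2\xi)=(\xi_1,\ \xi'+\kappa\xi_1^2)+O(\eta\log(1/\eta)).
\]
All trajectories stay within $O(\eta)$ of the origin. The limiting shear thus belongs to $\calM$, with $\rho_r=\sqrt r$. Conjugating it by matrices of positive determinant gives all the stated shears with $t\neq0$.
\end{proof}

\begin{lemma}[general shears]\label{lem:shear}
For $i\ne j$ and continuous $f:\R\to\R$, the map $\xi\mapsto\xi+f(\xi_i)e_j$ belongs to $\calM$.
\end{lemma}
\begin{proof}
We follow the commutator method of \cite{A90,AL92}. Let $\mathfrak g$ be the set of vector fields $Y$ for which there are $m\ge1$ and invertible maps
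\[
g_t=\mathrm{id}+t^mY+O(t^{m+1}),\qquad t\in\R,
\]
such that $g_t$ and $g_t^{-1}$ belong to $\calM$ and are polynomial in $(t,\xi)$. This set is a Lie algebra. Indeed, $g_t^{-1}$ and $g_{st}$ give the scalar multiples of $Y$. If $g'_t$ represents $Y'$ with order $m'$, then $g_{t^{m'}}\circ g'_{t^m}$ represents $Y+Y'$. The group commutator of $g_t$ and $g_t'$ represents $\pm[Y,Y']$ with order $m+m'$.

Write $(x,y)=(\xi_i,\xi_j)$. By Lemmas~\ref{lem:affine} and~\ref{lem:quad}, $\mathfrak g$ contains the Hamiltonian fields of $x$, $x^2$, $x^3$ and $y^2$ in this plane. The Poisson brackets
\[
\{x^3,y^2\}=6x^2y,\qquad\{x^k,x^2y\}=kx^{k+1}
\]
show that $Y=f(\xi_i)e_j\in\mathfrak g$ for every polynomial $f$. For $t=N^{-1/m}$, the map $g_t$ is a one-step method for $Y$ with step $1/N$ and local error $O(N^{-1-1/m})$. Its $N$th iterate converges locally uniformly to the time-one flow $\xi+f(\xi_i)e_j$, which therefore lies in $\calM$. The Weierstrass theorem gives the general case.
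\end{proof}

\begin{theorem}[local shaping]\label{thm:local}
If the array is nondegenerate at $x_*\in\Omega$, then $x_*$ has an open neighborhood $U_*\subset\Omega$ such that $\delta_{x_*}\reach\nu$ without contact for every $\nu\in\calP$ supported in $U_*$.
\end{theorem}
\begin{proof}
We construct the three stages of the control in reverse order.
\begin{enumerate}[1.-]
\item \textit{Magnification:} Let $E\in\calK$ satisfy $E(0)=0$ and $\nabla E(0)=I$. This field is analytic, and its eigenvalues are positive and nonresonant. Poincar\'e's linearization theorem \cite[Chapter~5]{Ar88} gives a diffeomorphism $\Lambda(\xi)=\xi+O(|\xi|^2)$, from some $B_{2r_0}$ onto an open subset of $\Omega$, that conjugates $\dot\xi=\xi$ to $\dot x=E(x)$. The flow of $E$ for time $\log(1/\rho)$ sends $\rho\xi$ to
\[
\Lambda\big(\rho^{-1}\Lambda^{-1}(\rho\xi)\big)\longrightarrow\Lambda(\xi)\qquad(\rho\to0).
\]
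The convergence is uniform on $B_{3r_0/2}$, and these trajectories avoid the wall. We set $U_*=\Lambda(B_{r_0})$.

\item \textit{Pattern:} By Lemma~\ref{lem:fast}(i) it suffices to treat $\nu=\sum_{k=1}^Nm_k\delta_{\Lambda(y_k)}$, where $y_k=(s_k,y_k')\in B_{r_0}$ and $s_1<\dots<s_N$. Let $g:\R\to\R^{d-1}$ be a continuous function with $g(s_k)=y_k'$ that is affine between consecutive nodes. Let $f:\R\to[s_1,s_N]$ be continuous. The map
\[
\Psi(\xi)=\big(f(\xi_1),\,g(f(\xi_1))\big)
\]
takes values in $B_{r_0}$. It belongs to $\calM$, since it is obtained by applying successively $\xi\mapsto\xi_1e_1$, $\xi\mapsto\xi+f(\xi_1)e_2$, $\xi\mapsto\xi_2e_1$ and $\xi\mapsto\xi+(0,g(\xi_1))$.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. We take $f=s_k$ on disjoint closed intervals whose one-dimensional Gaussian measures are close to $m_k$. Then $(\Lambda\circ\Psi)_\#\gamma$ is arbitrarily close to $\nu$, so it is enough to reach this measure.

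\item \textit{Seed:} Start at $0$ and use the zero control for time $r^2/(2\eps)$. The displacement due to $u$ is $O(r^2)$, and the contact probability tends to zero with $r$. The position divided by $r$ thus converges in law to $\gamma$. Now apply the map $\Phi_r$ associated with $\Psi$ in \eqref{eq:micro}, and then the flow of $E$ for time $\log(1/\rho_r)$. The resulting law converges to $(\Lambda\circ\Psi)_\#\gamma$, and the probability that the trajectory meets the wall tends to zero.
\end{enumerate}
For each $r$, Lemma~\ref{lem:fast}(ii) realizes this transport map in time less than $r$, with an error less than $r$ in the final law and an additional contact probability less than $r$. Letting $r\to0$ proves the theorem.
\end{proof}

\section{Controllability}\label{s:control}

\subsection{Problem 1: Reflecting wall}

We first show that the wall erases the initial state. No convexity is needed.

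\begin{lemma}[gathering]\label{lem:gather}
If the array is $K$-regular and $p$ is as in (R2), then $\mu\reach\delta_p$ for every $\mu\in\calP$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:jet} gives $F=\nabla V\in\calK$ with
\[
F(p)=n(p),\qquad\nabla F(p)=-MI+(dM+1)\,n(p)n(p)^\top .
\]
The restriction of $V$ to the wall has a critical point at $p$. Its Hessian there is $-MI$ plus a curvature term independent of $M$. For large $M$, the point $p$ is therefore a strict local maximum of $V$ on $\Ob$ and an isolated rest point. Take a small ball $B$ around $p$ and set
\[
U=\Big\{x\in B\cap\Ob:\ V(x)>\max_{\partial B\cap\Ob}V\Big\}.
\]
By \eqref{eq:energy}, trajectories of $F$ starting in $U$ stay in $U$ and converge to $p$.

Let $\mathcal O$ be the closure of the set of measures $\Phi_\#\mu$, where $\Phi$ ranges over the transport maps. It is compact and invariant under these maps. The upper semicontinuous function $\nu\mapsto\nu(\{p\})$ attains its maximum $m$ over $\mathcal O$ at some $\nu$.

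Suppose that $m<1$, and take $y\ne p$ in the support of $\nu$. By Lemma~\ref{lem:points}, some transport map fixes $p$ and sends $y$ into $U$. It sends a neighborhood $N\not\ni p$ of $y$ into $U$ as well. Following it with the flow of $F$ for longer and longer times, we find an element of $\mathcal O$ with mass at least $m+\nu(N)>m$ at $p$. This is a contradiction. Hence $\delta_p\in\mathcal O$, and Lemma~\ref{lem:fast} applies.
\end{proof}

\begin{theorem}[Problem 1: focusing and controllability]\label{thm:main}
Let the array be $K$-regular.
\begin{enumerate}[(a)]
\item Every point of $\Omega$ has a neighborhood such that all densities in $L^q(\Omega)$ supported in it are attainable.
\item If some $F\in\calK$ satisfies $F\cdot n>0$ on $\partial\Omega$ and has at most $K$ zeros in $\Omega$, then every density in $L^q(\Omega)$ is attainable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x_*\in\Omega$. Lemmas~\ref{lem:gather}, \ref{lem:points} and~\ref{lem:fast} give $\lambda_\Omega\reach\delta_p\reach\delta_{x_*}$. Part (a) then follows from Theorem~\ref{thm:local} and Lemma~\ref{lem:strong}. For (b) it remains to prove that
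\begin{equation}\label{eq:spread}
\delta_{x_*}\reach\nu\ \text{ without contact}\qquad\text{for all }x_*\in\Omega,\ \nu\in\calP .
\end{equation}

Let $Z$ be the zero set of $F$. Since $\Omega$ is connected and $d\ge2$, we can join $|Z|$ distinct points of $U_*$ to the points of $Z$ by smooth paths in $\Omega$ that never collide. Lemma~\ref{lem:points} gives a transport map $\Phi$ that follows them. Near their initial points, $\Phi$ is the flow of an ordinary differential equation, hence a local diffeomorphism. Every point of a neighborhood $N$ of $Z$ is thus the image under $\Phi$ of a point of $U_*$ whose trajectory avoids the wall.

Since $F\cdot n>0$, the backward flow of $F$ leaves $\Omega$ invariant. It is a gradient flow, so each of its trajectories approaches $Z$. Given finitely many $y_l\in\Omega$, there is therefore a common time $t$ at which all their backward trajectories lie in $N$. Hence $\Phi$, followed by the flow of $F$ for time $t$, carries suitable points $x_l\in U_*$ to the $y_l$ and keeps them away from the wall. For any probability weights $m_l$ we obtain
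\[
\delta_{x_*}\reach\sum_lm_l\delta_{x_l}\reach\sum_lm_l\delta_{y_l}\qquad\text{without contact.}
\]
The measures on the right are dense in $\calP$, which proves \eqref{eq:spread}.
\end{proof}

The outward force in (b) cannot simply be dropped, whatever the final time.

\begin{theorem}[Problem 1: necessary condition]\label{thm:nec}
Consider any array. Suppose that, for some $T>0$ and some initial density, the states $c(T)$ produced by all controls are $L^1$-dense in the set of densities. Then there is a positive semidefinite $Q$ with $\tr Q=1$ and $F_Q\cdot n\ge0$ on $\partial\Omega$.
\end{theorem}
\begin{proof}
Let $\sigma$ be the normalized surface measure on the wall. There are controls $\alpha_k$ for which the laws of $X_T^k$ converge to $\sigma$. For small $s\in(0,T)$, define $t_k$ by
\[
\int_{t_k}^T(1+|\alpha_k|^2)\,dt=s .
\]
The drift is bounded by $C_0(1+|\alpha_k|^2)$, so its integral over any part of $[t_k,T]$ has length at most $C_0s$.
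\begin{enumerate}[1.-]
\item \textit{Diffusion is negligible on the last interval:} We show that $t_k\to T$ if $s$ is small. Fix an open ball $B\Subset\Omega$. For large $L$, every point of $\Ob$ is joined to the center of $B$ by an $L$-Lipschitz path $[0,1]\to\Ob$. These paths form a compact set $\mathcal Z$ on which $\Gamma$ is the identity. Hence there is $\eta>0$ such that $(\Gamma\omega)(1)\in B$ whenever $\omega$ is within $2\eta$ of $\mathcal Z$. We take $s<\eta/C_0$.

Suppose that $T-t_k$ is bounded below along a subsequence, and rescale $[t_k,T]$ to $[0,1]$. The noise becomes $\sqrt{2\eps(T-t_k)}$ times a Brownian motion independent of $X^k_{t_k}$. By the Cameron--Martin formula, it stays within $\eta$ of any given $L$-Lipschitz path from the origin with a probability that is bounded below uniformly. Conditioning on $X^k_{t_k}$, we find that the probability of $X_T^k\in B$ is bounded below. This contradicts $\sigma(\overline B)=0$.

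\item \textit{Limit trajectories:} We use $\theta=\int_{t_k}^t(1+|\alpha_k|^2)\in[0,s]$ as the time variable. The drift becomes $a_ku+F_{Q_k}$, where
\[
a_k=(1+|\alpha_k|^2)^{-1},\qquad Q_k=a_k\alpha_k\alpha_k^\top,\qquad\tr Q_k=1-a_k .
\]
Moreover, $\int_0^sa_k\,d\theta=T-t_k\to0$. Along a subsequence, $Q_k$ converges weakly-$*$ to a positive semidefinite $Q(\theta)$ of trace one. The uniform norm of the noise tends to zero in probability.

Let $y\in\partial\Omega$. Each neighborhood of $y$ has positive $\sigma$-measure. Along a further subsequence we can therefore select sample paths whose noise tends to zero, whose final points tend to $y$, and whose initial points converge. Lemma~\ref{lem:stab} gives a solution $Y$ of \eqref{eq:sk} with $w=0$, $b=F_{Q(\theta)}$ and $Y(s)=y$. By \eqref{eq:energy}, $|Y-y|\le Cs$.

\item \textit{Conclusion:} Let $\varrho$ be the distance to the wall, which is smooth near it. Reflection only increases $\varrho$, so
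\[
0\ge\varrho(Y(s))-\varrho(Y(0))\ge\int_0^s\nabla\varrho(Y)\cdot F_{Q(\theta)}(Y)\,d\theta
\ge-\int_0^sF_{Q(\theta)}(y)\cdot n(y)\,d\theta-Cs^2 .
\]
The average $\overline Q_s$ of $Q$ over $[0,s]$ does not depend on $y$. It has trace one and satisfies $F_{\overline Q_s}\cdot n\ge-Cs$ on the whole wall.
\end{enumerate}
Any limit point of $\overline Q_s$ as $s\to0$ has the required properties.
\end{proof}

\begin{remark}[the remaining gap]
We do not know whether a strictly outward averaged force suffices for a generic array without the bound on its number of zeros. Nor do we claim that the numbers $8$ and $18$ are minimal.
\end{remark}

\begin{remark}[bounded intensities]
The results are qualitative, and we give no estimate of the cost. They cannot hold under the fixed box constraints of \cite{ANV1}, because for fixed $\eps$ and $T$ a bounded drift keeps $c(T)$ bounded in $L^\infty(\Omega)$. However, if $u=0$, then $c(st)$ solves \eqref{eq:pde} with diffusion $s\eps$ and control $\sqrt s\,\alpha(st)$. An attainable target can thus be approximated to a given accuracy within any box containing $0$ in its interior, provided that the diffusion is small enough and the time is correspondingly long.
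\end{remark}

\subsection{Problem 2: Absorbing wall}

For Problem~2 with $\di u=0$, inequality \eqref{eq:earnshaw} and the maximum principle give $\|c(t)\|_{L^\infty}\le\|c_0\|_{L^\infty}$. Focusing is then impossible. Every target can still be approximated from a sufficiently concentrated injection.

\begin{theorem}[Problem 2: concentrated initial data]\label{thm:dir}
Assume the hypotheses of Theorem~\ref{thm:main}(b). Let $x_*\in\Omega$, let $c_1\in L^q(\Omega)$ be a density, and let $\delta>0$. For every sufficiently small $T>0$ there are a control and $r>0$ such that the solution of Problem~2 satisfies $\|c(T)-c_1\|_{L^q}<\delta$ for every initial density supported within distance $r$ of $x_*$.
\end{theorem}
\begin{proof}
We use only \eqref{eq:spread}. Let $T$ be so small that $\|S_T^Dc_1-c_1\|_{L^q}<\delta$. Take controls on $(0,T_k)$ that realize $\delta_{x_*}\reach c_1$ without contact. The final law is continuous in the initial law, and the contact probability is upper semicontinuous. There are thus radii $r_k>0$ such that the final laws converge to $c_1$, and the contact probabilities to zero, uniformly over initial densities supported within $r_k$ of $x_*$.

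The solutions of Problem~2 at time $T_k$ then converge weakly to $c_1$, with the same uniformity. We switch the field off on $[T_k,T]$. Continuity of the Dirichlet kernel gives $c(T)\to S_T^Dc_1$ uniformly on $\Ob$, and it suffices to take $k$ large.
\end{proof}

\section{Examples}\label{s:examples}

\subsection{A ring of dipoles}

We identify $\R^2$ with $\mathbb C$ and let $\Omega$ be the unit disc. For $m=n_p$, $R>1$ and $\zeta=e^{2\pi i/m}$, we take $z_j=R\zeta^j$ and $\hat d_j=\zeta^j$, $j=1,\dots,m$. The array of \cite{ANV1} has $m=8$ and $R=1.2$. Since Lemma~\ref{lem:generic} says nothing about a particular array, we verify what is needed directly.

\begin{theorem}[ring of dipoles]\label{thm:ring}
Let $m\ge7$.
\begin{enumerate}[(a)]
\item If $R^m>(m+1)/(m-1)$, then every density in $L^q(\Omega)$ is attainable, and the conclusion of Theorem~\ref{thm:dir} holds. This includes $m=8$, $R=1.2$.
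\item If $R>1$ is sufficiently close to $1$, then for every $T$ and every initial density the states $c(T)$ of Problem~1 fail to be $L^1$-dense in the set of densities.
\end{enumerate}
\end{theorem}
\begin{proof}
With $\hat\alpha_k=\sum_j\alpha_j\zeta^{-jk}$, the complex conjugate of $H_\alpha$ is
\[
f_\alpha(z)=\sum_{j=1}^m\frac{\alpha_j\zeta^j}{(z-R\zeta^j)^2}=\sum_{k\ge1}kR^{-k-1}\hat\alpha_kz^{k-1}.
\]
\begin{enumerate}[1.-]
\item \textit{Nondegeneracy at the center:} The numbers $\pm1,\pm2,\pm3$ are distinct modulo $m$. Hence $\alpha\mapsto(\hat\alpha_1,\hat\alpha_2,\hat\alpha_3)$ maps $\R^m$ onto $\mathbb C^3$, and Theorem~\ref{thm:local} applies at $0$.

\item \textit{Gathering:} The $j$th dipole alone exerts the force $4(z_j-x)/|z_j-x|^6$. Its only rest point in $\Ob$ is $\zeta^j$, so $\lambda_\Omega\reach\delta_{\zeta^j}$. Since $\sum_jz_j=0$, the diagonal matrix $Q$ with entries $|z_j-y|^6/(4m)$ satisfies $F_Q(y)=-y$. For every $y\in\Ob$, a transport map can therefore follow the path $e^{-t}y$. Thus $\delta_y\reach\delta_0$, and this holds without contact if $y\in\Omega$.

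\item \textit{Spreading:} For $\alpha=(1,\dots,1)$ the series sums to $f=m^2R^{m-1}z^{m-1}/(R^m-z^m)^2$. With $w=(z/R)^m$, its force $F$ satisfies, for $0<|z|\le1$,
\[
x\cdot F=2|f|^2\Big(m-1+2m\operatorname{Re}\frac w{1-w}\Big)
\ge2|f|^2\Big(m-1-\frac{2m}{R^m+1}\Big)>0
\]
under the assumption of (a). The backward flow of $F$ thus preserves $\Omega$ and converges to $0$. Every finite subset of $\Omega$ is consequently the image of a subset of $U_*$ under the flow of $F$, along trajectories in $\Omega$. Together with steps 1 and 2 this proves \eqref{eq:spread}. Lemma~\ref{lem:strong} and the proof of Theorem~\ref{thm:dir} give (a).

\item \textit{Dipoles near the wall:} Consider first $R=1$. The function $zf_\alpha(z)$ is real on the unit circle away from the points $\zeta^j$, because $v/(v-1)^2$ is real when $|v|=1$. By the Cauchy--Riemann equations, $|zf_\alpha|^2$ has zero normal derivative there. This means that
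\[
\partial_n|H_\alpha|^2=-2|H_\alpha|^2 .
\]
Fix $2m-1$ points $y_l$ of the circle other than the $\zeta^j$. For $\alpha\neq0$, the rational function $f_\alpha$ has at most $2m-2$ zeros in $\mathbb C$. The quadratic form $\alpha\mapsto\sum_l\partial_n|H_\alpha|^2(y_l)$ is therefore negative definite, and it remains so for $R$ close to $1$. Hence $\sum_l(F_Q\cdot n)(y_l)<0$ for every nonzero positive semidefinite $Q$.
\end{enumerate}
Part (b) now follows from Theorem~\ref{thm:nec}.
\end{proof}

\subsection{General containers}

We call $\Omega$ \emph{strictly star-shaped} if, for a suitable origin in $\Omega$, we have $x\cdot n>0$ on the wall. All smooth convex containers have this property.

\begin{theorem}[existence of arrays]\label{thm:containers}
In each of the following cases there is an array that satisfies the hypotheses of Theorem~\ref{thm:main}(b), so that every density in $L^q(\Omega)$ is attainable.
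\begin{enumerate}[(a)]
\item The container is strictly star-shaped. The array can be chosen with $8$ dipoles if $d=2$ and with $18$ if $d=3$.
\item The set $\R^d\setminus\Ob$ is connected. The array can be placed in any prescribed nonempty open set $O\subset\R^d\setminus\Ob$, and its size depends only on $\Omega$ and $O$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), Lemma~\ref{lem:generic} gives an array of the stated size, outside a ball containing $\Ob$, that is $1$-regular for all the containers $\Omega/k$, $k\in\mathbb N$. By Lemma~\ref{lem:jet} it has an averaged force $E(x)=x+O(|x|^2)$. For large $k$, this force points strictly outward on $\partial(\Omega/k)$ and has exactly one zero inside. Multiplying the dipole positions by $k$ replaces $H_i(x)$ by $k^{-d}H_i(x/k)$, and transfers all these properties to $\Omega$.

For (b), let $\Omega_\eta$ denote the $\eta$-neighborhood of $\Omega$.
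\begin{enumerate}[1.-]
\item \textit{A model potential:} The solution of $\Delta\psi_0=4$ in $\Omega$ with $\psi_0=0$ on the wall has $\partial_n\psi_0>0$ by Hopf's lemma. We extend it smoothly and subtract the Newtonian potential whose Laplacian is $(\Delta\psi_0-4)\mathbf 1_{\Omega_\eta}$. This correction tends to zero in $C^1(\Ob)$ as $\eta\to0$. We obtain $\psi$ with $\Delta\psi=4$ near $\Ob$ and $\partial_n\psi>0$. By Sard's theorem, after adding a small linear function, its critical points in $\Omega$ are nondegenerate. Let $K$ be their number. Every field close to $\nabla\psi$ in $C^1(\Ob)$ points strictly outward and has $K$ zeros.

\item \textit{Runge approximation:} Every function $h$ harmonic near $\Ob$ is a limit in $C^3(\Ob)$ of linear combinations of $1$ and of the functions $\partial_kG(\cdot-z)$, $z\in O$. To see this, let $A=\overline{\Omega_\eta}$, with $\eta$ so small that $h$ is harmonic near $A$ and that $\R^d\setminus A$ is connected and meets $O$.

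Suppose that a signed measure $\mu$ on $A$ annihilates $1$ and these functions for $z\in O\setminus A$. Then $\nabla G*\mu$ vanishes off $A$ by analyticity. Since $\mu$ has mass zero, $G*\mu$ tends to zero at infinity, so it also vanishes off $A$. By cutting off $h$, we can write $h=G*\varphi$ on $A$ with $\varphi\in C_c^\infty(\R^d\setminus A)$. Hence $\int h\,d\mu=0$. The Hahn--Banach theorem gives uniform approximation on $A$, and interior estimates give it in $C^3(\Ob)$.

\item \textit{Realization by dipoles:} By step 2, the harmonic function $\psi-x_1^2-x_2^2$ is approximated, up to a constant, by a sum $\sum_k\partial_k\phi_k$ with $\phi_k$ harmonic near $\Ob$. For large $M$, the function
\[
|\nabla(x_1x_2)|^2+\sum_{k=1}^d\Big|\nabla\Big(Mx_k+\frac{\phi_k}{2M}\Big)\Big|^2
=x_1^2+x_2^2+\sum_{k=1}^d\partial_k\phi_k+dM^2+O(M^{-2})
\]
is thus close to $\psi$ in $C^2(\Ob)$, up to a constant. We fix $M$ and apply step 2 to each of the $d+1$ harmonic potentials on the left. This yields a finite array in $O$ with an averaged force close to $\nabla\psi$ in $C^1(\Ob)$.
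\end{enumerate}
Finally, we add dipoles in $O$, with zero weight in this force, until $n_p\ge18K$. By Lemma~\ref{lem:generic}, an arbitrarily small perturbation makes the array $K$-regular. By step 1, the force remains strictly outward and has $K$ zeros.
\end{proof}

\subsection{Application: Tracking a moving subdomain}

The aim of \cite{ANV1} is to make the drug follow a moving subdomain $D_t$. The preceding results allow us to prescribe its entire profile along the way, in a time-integrated sense.

\begin{corollary}[tracking]
Let the array be as in Theorem~\ref{thm:main}(b) or Theorem~\ref{thm:ring}(a). Let $\bar c\in C([0,T];L^1(\Omega))$ be a path of densities, and let $\delta>0$. There is a control such that, for every initial density, the solution of Problem~1 satisfies
\[
\int_0^T\|c(t)-\bar c(t)\|_{L^1(\Omega)}\,dt<\delta .
\]
\end{corollary}
\begin{proof}
Let $\eta\in(0,1)$. The range of $\bar c$ is compact in $L^1(\Omega)$. On a sufficiently fine uniform partition $\{t_k\}$ of $[0,T]$, we therefore have $\|S_s\bar c(t_k)-\bar c(t)\|_{L^1}<\eta$ whenever $0\le s\le t_{k+1}-t_k$ and $t\in[t_k,t_{k+1}]$.

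During the first fraction $\eta$ of each interval, we steer all densities to within $\eta$ of $\bar c(t_k)$ in $L^1(\Omega)$. During the rest we switch the field off. The error is at most $2$ in the first part. It is at most $2\eta$ in the second, because $S_s$ is an $L^1$ contraction. The integral is thus at most $4\eta T$.
\end{proof}

In particular, if $\bar c(t)=\mathbf 1_{D_t}/|D_t|$ is continuous in $L^1(\Omega)$, the eight dipoles of \cite{ANV1}, with unconstrained intensities and a no-flux wall, keep the drug nearly uniformly distributed over $D_t$ for all but an arbitrarily small fraction of the time. The set $D_t$ may shrink or split into several pieces.

\end{document}
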